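\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Points of non-linearity of spherical random neural networks conditioned on training data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holmes showed that a shallow ReLU network of width $w$, with weights uniform in a ball and biases uniform in a box, has on average order $\sqrt w$ points of non-linearity. He expected such results to survive conditioning on training data. We determine how far this is true when both layers are sampled in this way. Four training points can raise the number to order $w^{3/4}$, and no fixed training set and tolerance can raise it further. For generic non-monotone data which the network can fit, we find the exact asymptotics: an explicit multiple of $\sqrt w\log w$ if the data bend alternately up and down, and of $w^{3/4}$ otherwise. We also identify the function to which the network converges.
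\end{abstract}

\section{Introduction}

One proposed explanation for the success of over-parametrised neural networks is that most parameters which fit the training data describe simple functions \cite{MVPSL}. Holmes \cite{Hol} measures simplicity geometrically, by counting points of non-linearity. For a network of width $w$ with weights drawn from a box or a Gaussian, he finds a number proportional to $w$. For weights drawn from a ball he finds only order $\sqrt w$. These computations involve no training data, but he expects similar results to hold with data, provided the network is sufficiently over-parametrised \cite[\S1.3.1]{Hol}.

To test this, take the four points
\begin{equation}\label{eq:example}
(x,x^2/4),\qquad x\in\{-\tfrac34,-\tfrac14,\tfrac14,\tfrac34\}.
\end{equation}
They lie on the graph of $|x|/4-3/64$, which has one point of non-linearity. Without data, the spherical network has on average about $\sqrt{2w/\pi}$ such points in $(-1,1)$. We will show that a random network which fits \eqref{eq:example} has about
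\[
(64\pi)^{-1/4}\,w^{3/4}
\]
of them, and converges to a parabola on $[-\frac14,\frac14]$. So the exponent $1/2$ does not survive, however large the width. We will also show that $3/4$ is the best possible replacement.

\subsection{Random weights and training data}

We fix $R\in(0,1]$, write $\varphi(x)=\max(x,0)$, and consider
\[
f_\theta(x)=b_0+\sum_{i=1}^w a_i\varphi(b_i+l_ix),\qquad x\in(-R,R).
\]
The weight vectors $l$ and $a$ are uniform in the unit ball of $\R^w$, the biases $b_0,\dots,b_w$ are uniform in $[-1,1]$, and these choices are independent. We write $D_\theta\subseteq(-R,R)$ for the set of points of non-linearity. The first layer is that of \cite[\S5]{Hol} with $T=1$, where it is proved that $\E(\#D_\theta)\sim R\sqrt{2w/\pi}$. Holmes leaves the final layer unspecified, since without data it does not affect the count. With data a choice is needed, and we use the same rule as for the first layer.

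For networks without data, counts of this kind are known at greater depth \cite{HR,KJK,OH}. For conditioned Gaussian networks there are large deviation principles at speed $w$ \cite{PTZ}; our results are decided by the next term in the logarithm of the probability, which such a principle does not see. Kobialka et al.\ \cite{KSK} find a Dirichlet law for how the weight of a neuron is shared among a prescribed number of copies. Baglioni et al.\ \cite{BCG} find, by methods of statistical physics and in another regime, that finitely many neurons acquire large weights. We know of no earlier result on the number of points of non-linearity of the conditioned spherical network.

Our proofs borrow three ideas. The link between the norm of the weights and the total variation of $f'$ is from \cite{SESS}, and the resulting family of minimal interpolants is described in \cite{Han}. Comparison with a tilted independent model is standard for random partitions and convex lattice polygons \cite{Fri,Sin}. The merging of two neurons in Section~\ref{sec:arbitrary} is modelled on the split and merge moves used for mixture models \cite{RG}.

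\subsection{Main results}

The training data are points $(x_j,y_j)$ with $-R<x_1<\dots<x_n<R$. Their \emph{slopes} are $\sigma_j=(y_{j+1}-y_j)/(x_{j+1}-x_j)$, and their \emph{bends} are $\Delta_j=\sigma_j-\sigma_{j-1}$ for $2\le j\le n-1$. We put
\[
V=\sum_j|\Delta_j|,\qquad S=\sigma_1+\sigma_{n-1}.
\]
The data are \emph{admissible} if $n\ge3$, no $\Delta_j$ vanishes, and $|S|<V<1$. The bound $V<1$ is essentially forced, since $f_\theta'$ has total variation at most $\sum|a_il_i|\le1$. The bound $|S|<V$ holds whenever the sequence $(y_j)$ is not monotone, since $V\ge|S-2\sigma_j|$ for every $j$.

In the first two theorems the data are fixed, $w\to\infty$, and we condition on
\begin{equation}\label{eq:fit}
F=\{|f_\theta(x_j)-y_j|\le\eps\text{ for all }j\}.
\end{equation}
The tolerance $\eps=\eps(w)$ is any sequence tending to $0$ with $\eps\ge e^{-\sqrt w}$. Since it may tend to $0$ arbitrarily slowly, the orders of growth below also hold for each sufficiently small fixed $\eps$.

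\subsubsection{Two consecutive bends in the same direction}

A \emph{minimal interpolant} is a function $f$ through the data such that $f''$ is a measure of total variation $V$, the least possible value. For a positive measure $\nu$ we write $\|\nu\|$ for its mass, and $\int\sqrt\nu$ for the integral of the square root of the density of its absolutely continuous part. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\max\Big(\int\sqrt{\nu_+}+\int\sqrt{\nu_-}\Big),
\end{equation}
where the maximum is over all minimal interpolants $f$ and all decompositions $|f''|=\nu_++\nu_-$ into positive measures with $\|\nu_+\|-\|\nu_-\|=S$. The two measures will account for the increasing and the decreasing neurons. Exactly one $f$ attains the maximum (Lemma~\ref{lem:dual}), and we call it $f_*$.

\begin{theorem}[Proposition~\ref{prop:main}]\label{thm:convex}
Suppose the data are admissible and $\Delta_j\Delta_{j+1}>0$ for some $j$. Then $\Gamma>0$ and
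\[
\E(\#D_\theta\mid F)\sim\frac{\Gamma}{(32\pi(1-V))^{1/4}}\,w^{3/4}.
\]
Conditional on $F$, we have $\sup|f_\theta-f_*|\to0$ in probability.
\end{theorem}

If $S=0$ the best decomposition is the even one, so $f_*$ \emph{maximises} $\int\sqrt{|f''|}$ among minimal interpolants. This integral is the classical measure of how many linear pieces are needed to approximate a function uniformly. In that sense the network selects the least simple minimal interpolant.

For \eqref{eq:example} we have $S=0$ and $V=\frac12$, and the second derivative of a minimal interpolant is supported on $[-\frac14,\frac14]$. By Cauchy--Schwarz, $f_*''=1$ on this interval and $\Gamma=1/\sqrt2$. This gives the constant quoted above.

\subsubsection{Sawtooth data}

\begin{theorem}[Proposition~\ref{prop:main}]\label{thm:saw}
Suppose the data are admissible and the $\Delta_j$ alternate in sign (this is automatic if $n=3$). Then
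\[
\E(\#D_\theta\mid F)\sim(x_n-x_1)\sqrt{\frac{1-V}{32\pi}}\;\sqrt w\log w.
\]
Conditional on $F$, we have $\sup|f_\theta-f_*|\to0$ in probability, and $f_*$ joins the data by straight lines.
\end{theorem}

The sawtooth is the example of a geometrically complicated function in \cite{Hol}. Yet conditioning on the corners of a sawtooth produces far fewer points of non-linearity than conditioning on four points of a parabola. In both theorems the count is concentrated: it differs from its mean by a fixed proportion with probability exponentially small in the mean.

\subsubsection{Arbitrary data}

The upper bound needs no assumption on the data or on the meaning of a good fit, and holds at every width.

\begin{theorem}[Section~\ref{sec:arbitrary}]\label{thm:upper}
Let $F$ be any event of positive probability which is determined by the values of $f_\theta$ at $n$ given points of $(-R,R)$. Then
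\[
\E(\#D_\theta\mid F)\le12(n+1)+320\sqrt R\;\P(F)^{-1/w}\,w^{3/4}.
\]
\end{theorem}

\begin{corollary}\label{cor:sharp}
\begin{enumerate}
\item Fix any data and any $\eps>0$ for which \eqref{eq:fit} has positive probability at some width. Then $\E(\#D_\theta\mid F)=O(w^{3/4})$.
\item Let $R=1$, let $w$ be large and let $4\le n\le w/\log w$. The supremum of $\E(\#D_\theta\mid F)$, over all choices of $n$ points and all $F$ as in Theorem~\ref{thm:upper} with $\P(F)\ge e^{-2w}$, lies between two positive absolute constants times $n+w^{3/4}$.
\end{enumerate}
\end{corollary}

Thus Holmes's qualitative conclusion, that there are far fewer than $w$ points of non-linearity, does survive conditioning.

\subsection{Possible generalisations and extensions}

\subsubsection{Other data}
For monotone data with $|S|\ge V$, and for data with three consecutive collinear points, we prove only the upper bound. When $|S|>V$ we expect the neurons which are linear on $(-R,R)$ to supply part of the slope, and this should change the constants.

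\subsubsection{Other networks}
Our results concern one input neuron and a spherical final layer. We do not know how the exponent depends on the distribution of the final layer, or whether $3/4$ remains the largest exponent for the measure of the non-linear locus in higher dimensions.

\section{Parameter space notation}

Neuron $i$ is \emph{on} if $b_i>R|l_i|$, \emph{off} if $b_i<-R|l_i|$, and \emph{bent} if $|b_i|<R|l_i|$. A bent neuron has a \emph{mark} $\xi_i=(t_i,m_i,s_i,\eta_i)$, where
\[
t_i=-b_i/l_i,\qquad m_i=|a_il_i|,\qquad s_i=\sgn a_i,\qquad\eta_i=\sgn(a_il_i).
\]
Its contribution to $f_\theta(x)$ is
\begin{equation}\label{eq:neuron}
\tfrac12m_i\big(s_i|x-t_i|+\eta_i(x-t_i)\big).
\end{equation}
Almost surely $\#D_\theta$ is the number of bent neurons. The \emph{configuration} $\omega$ is the set of their marks. We write $d\xi$ for Lebesgue measure times counting measure on $(-R,R)\times(0,\infty)\times\{\pm1\}^2$, and $d\omega$ for the measure $\sum_k\frac1{k!}d\xi_1\cdots d\xi_k$ on configurations.

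Let $B_j$ be the function with $B_j(x_j)=1$ and $B_j(x_i)=0$ for $i\ne j$, which is affine between consecutive data points and constant on $(-R,x_1]$ and on $[x_n,R)$. For a function $f$, let $\Delta_j(f)$ and $S(f)$ be computed from the points $(x_i,f(x_i))$. Then $\Delta_j(f)=\int B_jf''$. From \eqref{eq:neuron} we get $\Delta_j(f_\theta)=\Delta_j(\omega)$ and $S(f_\theta)=S(\omega)+2\zeta$, where
\[
\Delta_j(\omega)=\sum_is_im_iB_j(t_i),\qquad S(\omega)=\sum_im_i\big(\eta_i+s_i(B_1-B_n)(t_i)\big),\qquad\zeta=\sum_{i\text{ on}}a_il_i.
\]
Without an argument, $\Delta_j$ and $S$ always refer to the data.

We use three standard facts about the unit ball of $\R^N$, whose volume we denote by $\Omega_N$.
\begin{itemize}
\item[(B1)] The first $k$ coordinates of a uniform point have density $\frac{\Omega_{N-k}}{\Omega_N}(1-|x|^2)_+^{(N-k)/2}$. Given them, the others are uniform in a ball of radius $\sqrt{1-|x|^2}$.
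\item[(B2)] $\sqrt{N/2\pi}\le\Omega_{N-1}/\Omega_N\le\sqrt{(N+1)/2\pi}$.
\item[(B3)] A uniform point $a$ satisfies $\E e^{\langle a,v\rangle}\le e^{|v|^2/2N}$ for all $v\in\R^N$.
\end{itemize}

In Sections~\ref{sec:minimal}--\ref{sec:admissible} the data are admissible and $w$ is large. The positive constants $c,C$ and all implied constants there may depend on the data and on $R$.

\section{Minimal interpolants}\label{sec:minimal}

Put $g=\sum_{j=2}^{n-1}\sgn(\Delta_j)B_j$, so that $|g|\le1$. Let $I$ be the union of the intervals $[x_j,x_{j+1}]$ with $\Delta_j\Delta_{j+1}>0$. For $2\le j\le n-1$, we call $x_j$ \emph{isolated} if $x_j\notin I$. Then $|g|=1$ exactly on $I$ and at the isolated points.

Every interpolant satisfies $\int gf''=V$. So for a minimal interpolant, $f''$ is supported on $\{|g|=1\}$, and
\begin{equation}\label{eq:minimal}
f''=g|f''|,\qquad\int B_j|f''|=|\Delta_j|\quad(2\le j\le n-1).
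\end{equation}
Conversely, every positive measure on $\{|g|=1\}$ with these moments is $|f''|$ for a unique minimal interpolant.

\begin{lemma}\label{lem:dual}
There are $\kappa\in\R$ and $u=\sum_{j=2}^{n-1}u_jB_j$, with $u>|\kappa|$ on $I$ and $u=|\kappa|$ at the isolated points, such that
\begin{equation}\label{eq:dual}
\Gamma=\sum_ju_j|\Delta_j|+\kappa S=\sum_{\eta=\pm1}\int_I\frac{dt}{u+\eta\kappa}.
\end{equation}
Put $\mu_\eta=(u+\eta\kappa)^{-2}$ on $I$. The unique $f$ attaining \eqref{eq:Gamma} is given by
\[
f_*''=g(\mu_++\mu_-)1_I\,dt+\sum_{x_j\text{ isolated}}\Delta_j\delta_{x_j}.
\]
Moreover $|S-\int_I(\mu_+-\mu_-)|\le V_0$, where $V_0=\sum_{x_j\text{ isolated}}|\Delta_j|$. If $I=\emptyset$ we take $u=0$ and $\kappa=0$.
\end{lemma}

\begin{proof}
If $I=\emptyset$ this follows from \eqref{eq:minimal} and $|S|<V$. Otherwise set $u_j=|\kappa|$ at the isolated points, and minimise the convex function
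\[
\sum_ju_j|\Delta_j|+\kappa S+\sum_\eta\int_I\frac{dt}{u+\eta\kappa}
\]
over $\kappa\in\R$ and the remaining $u_j>|\kappa|$. The first two terms sum to at least $\sum_j(u_j-|\kappa|)|\Delta_j|+|\kappa|(V-|S|)$, so sublevel sets are bounded. By Fatou's lemma the last term tends to infinity at the boundary of the domain, since the reciprocal of an affine function is not integrable near a zero. So the minimum is attained. The first-order conditions are
\[
\int_IB_j(\mu_++\mu_-)=|\Delta_j|\quad(x_j\in I),\qquad S-\int_I(\mu_+-\mu_-)=qV_0,
\]
for some $q\in[-1,1]$ with $q\kappa=-|\kappa|$. Hence the measures
\[
\nu^*_\eta=\mu_\eta1_I\,dt+\frac{1+\eta q}2\sum_{x_j\text{ isolated}}|\Delta_j|\delta_{x_j}
\]
are allowed in \eqref{eq:Gamma}, with $f=f_*$.

By \eqref{eq:minimal}, every allowed pair satisfies $\sum_\eta\int(u+\eta\kappa)\,d\nu_\eta=\sum_ju_j|\Delta_j|+\kappa S$. Since $u+\eta\kappa$ vanishes on the atoms of $\nu_\eta^*$, this gives the second equality in \eqref{eq:dual}. If $h_\eta$ is the density of the absolutely continuous part of $\nu_\eta$, then on $I$
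\[
2\sqrt{h_\eta}\le(u+\eta\kappa)h_\eta+(u+\eta\kappa)^{-1},
\]
with equality only where $h_\eta=\mu_\eta$. Integrating shows that $\nu^*$ is a maximiser, and that every maximiser has $h_\eta=\mu_\eta$. The moments \eqref{eq:minimal} then leave no room for a singular part on $I$, and they determine the atoms of $f''$.
\end{proof}

\section{The law of the bent neurons}

We first reduce to small tolerances. A cube in $\R^n$ of half-side $\eps>w^{-1/2}$ can be cut into cubes of half-side between $\frac12w^{-1/2}$ and $w^{-1/2}$. Their faces have probability zero, because $b_0$ has a density. The conditional probability of an event given the large cube is at most its conditional probability given the worst small cube. It therefore suffices to treat
\begin{equation}\label{eq:eps}
e^{-\sqrt w}\le\eps\le w^{-1/2},
\end{equation}
provided we allow the $y_j$ to depend on $w$ and converge to admissible values. We assume this until the end of Section~\ref{sec:admissible}. The numbers $\Delta_j,S,V$ are computed at width $w$, while $g,I,u,\kappa,\Gamma,f_*$ are those of the limiting data. We put
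\[
\beta=\frac1{1-V},\qquad z=\sqrt{\frac\beta{32\pi}}\;w^{3/2}.
\]

For a configuration $\omega$ with $k$ points, define its \emph{mass} and its \emph{excess} by
\[
M=\sum_im_i,\qquad X=\sum_im_i(1-s_ig(t_i))=M-\sum_j\sgn(\Delta_j)\Delta_j(\omega).
\]
Then $X\ge0$, and $M=V+X+O(\eps)$ whenever all $\Delta_j(\omega)=\Delta_j+O(\eps)$.

A bent neuron is determined by its mark and by $d_i=|a_i|-|l_i|\in\R$. Put $r_i=|a_i|+|l_i|=\sqrt{4m_i+d_i^2}$. Then $db_i=|l_i|\,dt_i$ and $da_i\,dl_i=r_i^{-1}dm_i\,dd_i$, so
\[
\tfrac12\,da_i\,dl_i\,db_i=\tfrac14(1-d_i/r_i)\,d\xi_i\,dd_i.
\]
Let $A=\sum a_i^2$ and $L=\sum l_i^2$, summing over the bent neurons. We have
\[
A+L=2M+|d|^2,\qquad A-L=\sum_id_ir_i.
\]
By (B1), the measure $\mathcal B\mapsto\P(\omega\in\mathcal B,\,F)$ has density
\begin{equation}\label{eq:density}
p(\omega)=C_k\int_{\R^k}\big[(1-A)_+(1-L)_+\big]^{(w-k)/2}\,Q\,\prod_i(1-d_i/r_i)\,dd_i
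\end{equation}
with respect to $d\omega$, for $k<w$. Here $C_k=\frac{w!}{(w-k)!}(\Omega_{w-k}/\Omega_w)^24^{-k}$, and $Q$ is the probability, given these $k$ neurons, that $F$ holds and no other neuron is bent. By (B2),
\begin{equation}\label{eq:Ck}
\big((w-k)^2/8\pi\big)^k\le C_k\le\big(w(w+1)/8\pi\big)^k.
\end{equation}

\begin{lemma}\label{lem:pupper}
Let $k\le w/2$. Then $p(\omega)=0$ unless $M\le1$ and $\Delta_j(\omega)=\Delta_j+O(\eps)$ for all $j$. For each fixed $\tau\in\R$,
\[
p(\omega)\le(1-V)^wz_k^k\exp\big(-(w-k)\beta X+\tau\sqrt z\,(S-S(\omega))+O(\sqrt w)\big),
\]
where $z_k=z(1+1/w)\sqrt{w/(w-k)}$.
\end{lemma}

\begin{proof}
The first claim follows from Cauchy--Schwarz and the definition of $F$. On $F$ we also have $2\zeta=S-S(\omega)+O(\eps)$. Now $\zeta$ is the inner product of the remaining $w-k$ coordinates of $a$ with an independent vector of length at most $1$. So (B3) gives $\E e^{-2\tau\sqrt z\zeta}\le e^{O(z/w)}=e^{O(\sqrt w)}$, and Markov's inequality gives
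\[
Q\le\exp\big(\tau\sqrt z\,(S-S(\omega))+O(\sqrt w)\big).
\]
For $A,L\le1$ we have
\[
\sqrt{(1-A)(1-L)}\le1-M-\tfrac12|d|^2\le(1-V)\exp\big(-\beta(M-V+\tfrac12|d|^2)\big).
\]
Insert these bounds in \eqref{eq:density}. Since $d_i/r_i$ is odd in $d_i$, each integral over $d_i$ equals $\sqrt{2\pi/((w-k)\beta)}$. We conclude by \eqref{eq:Ck} and $M-V=X+O(\eps)$.
\end{proof}

\begin{lemma}\label{lem:plower}
There are $c_0>0$ and sequences $z_-\sim z$ and $w_+\sim w$ with the following property. Suppose that $k\le2w^{4/5}$ and $X\le2w^{-1/10}$, and that $|S(\omega)-S|$ and all $|\Delta_j(\omega)-\Delta_j|$ are at most $c_0\eps$. Then
\[
p(\omega)\ge(1-V)^wz_-^k\exp\big(-w_+\beta X-O(\sqrt w)\big).
\]
\end{lemma}

\begin{proof}
Restrict \eqref{eq:density} to $|d_i|\le w^{-9/20}$, so that $|d|^2\le2w^{-1/10}$. Fix the $|d_i|$. The weights $\frac12(1-d_i/r_i)$ make the signs of the $d_i$ independent random variables, for which $d_ir_i$ has mean $-d_i^2$ and variance at most $d_i^2r_i^2$. Since $\sum r_i^2=4M+|d|^2\le4$, Chebyshev's inequality shows that
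\[
|A-L|\le|d|^2+4w^{-9/20}
\]
for a set of signs of weight at least $3/4$. We keep only these signs. Then $A$ and $L$ are $V+o(1)$. From $(1-A)(1-L)=(1-M-\frac12|d|^2)^2-\frac14(A-L)^2$ we obtain, uniformly,
\[
\tfrac12\log\big((1-A)(1-L)\big)\ge\log(1-V)-(\beta+o(1))\big(X+\tfrac12|d|^2\big)-O(w^{-1/2}).
\]
The resulting Gaussian integral over $|d_i|\le w^{-9/20}$ is $(1+o(1))\sqrt{2\pi/(w\beta)}$. In view of \eqref{eq:Ck}, it remains to prove that $Q\ge e^{-O(\sqrt w)}$.

The values $f(x_j)$ are linear functions of $f(x_1)$, $S(f)$ and the $\Delta_j(f)$. So for small $c_0$, the event $F$ holds as soon as no other neuron is bent, $|\zeta|\le c_0\eps$ and $|f_\theta(x_1)-y_1|\le c_0\eps$.

The remaining weight vectors $a',l'$ are uniform in balls in $\R^{w-k}$ with radii in $[c,1]$. With probability at least $1/2$, all coordinates of $l'$ lie in $[-\frac12,\frac12]$ and each sign occurs at least $w/3$ times. Given such an $l'$, none of these neurons is bent with probability
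\[
\prod_i(1-R|l_i'|)\ge e^{-2\sum|l'_i|}\ge e^{-2\sqrt w}.
\]
Given this too, their biases are independent, and each exceeds $1/2$ with probability at least $1/4$. So with probability at least $1/2$ there are, for each sign, at least $w/20$ neurons with bias above $1/2$ and $l_i'$ of that sign.

Assume all this. Let $\hat b,\hat l\in\R^{w-k}$ be the remaining biases and first-layer weights, with the entries of the off neurons replaced by $0$. For every real $\tau$, at least $w/20$ entries of $\hat b-\tau\hat l$ exceed $1/2$. Thus $\dist(\hat b,\R\hat l)\ge\sqrt w/9$, while $|\hat b|\le\sqrt w$. Let $e_1,e_2$ be the Gram--Schmidt basis of $\hat l,\hat b$, and put $\alpha_i=\sqrt w\langle a',e_i\rangle$. By (B1) and (B2), the density of $(\alpha_1,\alpha_2)$ is bounded below on each fixed compact set.

If $|\alpha_1|\le c_0\eps$ then $|\zeta|=|\langle a',\hat l\rangle|\le c_0\eps$. For such an $\alpha_1$, the number $f_\theta(x_1)-b_0-y_1$ is an affine function of $\alpha_2$, with slope in $[\frac19,1]$ and bounded constant term. It therefore lies in $[-\frac12,\frac12]$ for $\alpha_2$ in an interval of length at least $1$ inside a fixed compact set. In that case $b_0$ gives $|f_\theta(x_1)-y_1|\le c_0\eps$ with probability $c_0\eps$. Altogether $Q\ge c\eps^2e^{-2\sqrt w}\ge ce^{-4\sqrt w}$.
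\end{proof}

\section{Admissible data}\label{sec:admissible}

We compare the conditioned configuration with a Poisson process. Put
\[
\lambda=\begin{cases}\Gamma\sqrt z&\text{if }I\ne\emptyset,\\(x_n-x_1)\dfrac{z\log w}{\beta w}&\text{if }I=\emptyset,\end{cases}
\qquad
H=\begin{cases}2\lambda&\text{if }I\ne\emptyset,\\\lambda&\text{if }I=\emptyset.\end{cases}
\]
Thus $\lambda$ is asymptotic to the count claimed in Theorem~\ref{thm:convex} or \ref{thm:saw}, and $\sqrt w=o(\lambda)$.

Let $z'\sim z$, and let $U(t,s,\eta)$ be a function with a positive lower bound; the value $+\infty$ is allowed. The Poisson process of marks with intensity $z'e^{-mU}d\xi$ has
\[
\lambda_U=z'\sum_{s,\eta}\int_{-R}^R\frac{dt}U
\]
points on average. Writing $U_i=U(t_i,s_i,\eta_i)$, its law $\Pi_U$ has density
\begin{equation}\label{eq:poisson}
(z')^k\exp\Big(-\lambda_U-\sum_im_iU_i\Big)
\end{equation}
with respect to $d\omega$. (As a check on constants, the values $\beta=1$ and $U=w$ give $\lambda_U\sim R\sqrt{2w/\pi}$, which is Holmes's count without data.)

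\begin{lemma}\label{lem:log}
Suppose $I=\emptyset$, fix $K>0$, and let $U=(1+o(1))\beta w(1-sg(t))+K\sqrt w$ uniformly. Then $\lambda_U\sim\lambda$.
\end{lemma}

\begin{proof}
Consider an interval $[x_j,x_{j+1}]$ of length $h$. If it is the first or the last, then for one sign $s$ the function $1-sg$ runs linearly between $0$ and $1$, and $\int dt/U\sim h\log w/(2\beta w)$. For the other sign the integral is $O(1/w)$. On every other interval, $1-sg$ runs linearly between $0$ and $2$ for both signs, and each gives $(1+o(1))h\log w/(4\beta w)$. The complement of $[x_1,x_n]$ gives $O(1/w)$. Now sum over the intervals and the two values of $\eta$.
\end{proof}

\begin{lemma}\label{lem:Flower}
We have $\P(F)\ge(1-V)^we^{H-o(\lambda)}$.
\end{lemma}

\begin{proof}
We take a configuration which bends too little, and complete it by a bounded number of neurons. Let $\mathcal C$ be the open convex cone of vectors $((\Delta'_j)_j,S')$ with $\Delta_j'\Delta_j>0$ for all $j$ and $|S'|<V':=\sum_j|\Delta_j'|$. Let $\mathcal G$ be the set of configurations with $k\le w^{4/5}$ and $X\le w^{-1/10}$ whose \emph{residual}
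\[
\Delta_j'=\Delta_j-\Delta_j(\omega),\qquad S'=S-S(\omega)
\]
lies in $\mathcal C$. On $\mathcal G$ we have $V'=V-M+X\le2$. To $\omega\in\mathcal G$ we append the $2(n-2)$ marks
\[
\big(x_j,\ \tfrac12|\Delta_j'|(1+\eta S'/V'),\ \sgn\Delta_j,\ \eta\big),\qquad2\le j\le n-1,\quad\eta=\pm1.
\]
This makes the residual zero and does not change $X$. Lemma~\ref{lem:plower} still applies if each new $t$ and $m$ is increased by any amount in $[0,c\eps]$. These perturbations have volume $(c\eps)^{4(n-2)}=e^{-O(\sqrt w)}$, and replacing $k!$ by $(k+2n-4)!$ costs only a power of $w$. Hence
\begin{equation}\label{eq:repair}
\P(F)\ge(1-V)^we^{-O(\sqrt w)}\int_{\mathcal G}z_-^ke^{-w_+\beta X}\,d\omega.
\end{equation}
We estimate the integral by \eqref{eq:poisson}, with $z'=z_-$.

Suppose $I=\emptyset$, and take $U=w_+\beta(1-sg)+K\sqrt w$. The integral is at least $e^{\lambda_U}\Pi_U(\mathcal G)$, and $\lambda_U\sim\lambda$ by Lemma~\ref{lem:log}. Since $1-sg(t)\ge c\min_j|t-x_j|$, under $\Pi_U$ we have
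\[
\E M=z_-\sum_{s,\eta}\int\frac{dt}{U^2}\le\frac CK,\qquad\E X\le\frac{\lambda_U}{w_+\beta}=O(w^{-1/2}\log w),\qquad\E k=\lambda_U.
\]
By admissibility, the residual lies in $\mathcal C$ once $M$ is below a small constant. So for a large fixed $K$, Markov's inequality gives $\Pi_U(\mathcal G)\ge1/2$.

Suppose $I\ne\emptyset$, and fix $\gamma>1$. Take $U=\gamma\sqrt z\,(u+\eta\kappa)$ for $t\in I$ and $s=g(t)$, and $U=\infty$ otherwise. Then $X=0$, and $\lambda_U\sim\lambda/\gamma$ by \eqref{eq:dual}. For bounded $\chi$, the sum $\sum_im_i\chi(t_i,\eta_i)$ has variance $O(z^{-1/2})$ and mean tending to $\gamma^{-2}\sum_\eta\int_I\chi\mu_\eta$. So the residual converges in probability. By Lemma~\ref{lem:dual}, its limit is $1-\gamma^{-2}$ times the vector $((\Delta_j)_j,S)\in\mathcal C$ of the limiting data, plus $\gamma^{-2}$ times a vector in the closure of $\mathcal C$. This limit lies in $\mathcal C$, so $\Pi_U(\mathcal G)\to1$.

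In this case $\sum_im_iU_i$ has mean $\lambda_U$ and variance $2\lambda_U$. The integral in \eqref{eq:repair} is therefore
\[
e^{\lambda_U}\,\E_{\Pi_U}\big(1_{\mathcal G}\,e^{\sum_im_iU_i}\big)\ge e^{(2-o(1))\lambda/\gamma}.
\]
Since $\gamma>1$ was arbitrary, the lemma follows.
\end{proof}

For the matching upper bound we put $w_-=w-w^{4/5}$ and $z'=z(1+1/w)\sqrt{w/w_-}$. From now on
\[
U=w_-\beta(1-sg)+\sqrt z\,\Big[s\sum_ju_j\sgn(\Delta_j)B_j+\kappa\eta+\kappa s(B_1-B_n)\Big]+\sqrt w.
\]
Let $Z_s=\{t:g(t)=s\}$. The expression in square brackets is Lipschitz in $t$, and equals $u+\eta\kappa\ge0$ on $Z_s$. Also $1-sg(t)\ge c\dist(t,Z_s)$, and $\sqrt z=o(w)$. So if $t'$ is a point of $Z_s$ nearest to $t$, then uniformly
\begin{equation}\label{eq:U}
U=(1+o(1))\beta w(1-sg(t))+\sqrt z\,(u(t')+\eta\kappa)+\sqrt w.
\end{equation}
If $Z_s$ is empty then $1-sg\ge1$, and \eqref{eq:U} holds without the middle term. In particular $U\ge\sqrt w$.

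\begin{lemma}\label{lem:Fupper}
We have $\lambda_U\sim\lambda$. Uniformly over measurable sets $\mathcal B$ of configurations,
\[
\P(\omega\in\mathcal B,\,F)\le(1-V)^w\big(e^{H+o(\lambda)}\Pi_U(\mathcal B)+e^{-w^{4/5}}\big).
\]
\end{lemma}

\begin{proof}
If $I=\emptyset$, the first claim is Lemma~\ref{lem:log}. Otherwise the region $t\in I$, $s=g(t)$ contributes $(1+o(1))\Gamma\sqrt z$ to $\lambda_U$, by \eqref{eq:dual}. Elsewhere $U\ge cw\min_j|t-x_j|+\sqrt w$, so the rest contributes $O(\sqrt w\log w)$.

For the second claim, first let $k\le w^{4/5}$. Where $p(\omega)\ne0$ we have
\[
\sum_im_iU_i=w_-\beta X+\sqrt z\,\Big(\sum_ju_j|\Delta_j|+\kappa S(\omega)\Big)+O(\sqrt w).
\]
So Lemma~\ref{lem:pupper} with $\tau=\kappa$ shows that $p(\omega)$ is at most the density \eqref{eq:poisson} multiplied by
\[
(1-V)^w\exp\Big(\lambda_U+\sqrt z\,\Big(\sum_ju_j|\Delta_j|+\kappa S\Big)+O(\sqrt w)\Big).
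\]
The middle term in the exponent is $0$ if $I=\emptyset$, and is $\lambda+o(\lambda)$ otherwise, by \eqref{eq:dual}. This gives the main term.

Next let $w^{4/5}<k\le w/2$. The $k$-point configurations with $M\le1$ have measure $(8R)^k/k!^2$. By Lemma~\ref{lem:pupper} with $\tau=0$ they contribute at most
\[
(1-V)^we^{O(\sqrt w)}(Cw^{3/2}/k^2)^k\le(1-V)^we^{O(\sqrt w)}(Cw^{-1/10})^k.
\]
Finally, given $l$, the neurons are bent independently with probabilities $R|l_i|$, whose sum is at most $\sqrt w$. Hence $\P(\#D_\theta\ge k)\le w^{k/2}/k!$, which for $k=\lceil w/2\rceil$ is at most $(2e/\sqrt w)^{w/2}$. The last two ranges together contribute at most $(1-V)^we^{-w^{4/5}}$.
\end{proof}

In particular, under \eqref{eq:eps}, the probability of a fit satisfies
\begin{equation}\label{eq:evidence}
\log\P(F)=w\log(1-V)+(1+o(1))H.
\end{equation}

\begin{proposition}\label{prop:main}
For every $\delta>0$ there is $c>0$ such that, for large $w$,
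\[
\P\big(|\#D_\theta-\lambda|>\delta\lambda\bigm|F\big)\le e^{-c\lambda}.
\]
Hence $\E(\#D_\theta\mid F)\sim\lambda$. Moreover $\P(\sup|f_\theta-f_*|>\delta\mid F)\to0$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:Flower} and~\ref{lem:Fupper} give
\begin{equation}\label{eq:transfer}
\P(\omega\in\mathcal B\mid F)\le e^{o(\lambda)}\Pi_U(\mathcal B)+e^{-w^{4/5}}.
\end{equation}
Under $\Pi_U$ the number of points is Poisson with mean $\lambda_U\sim\lambda$. So the first claim follows from the Poisson tail bound. The second follows because $\#D_\theta\le w$.

Let $\chi$ be bounded and continuous, and put $Y=\sum_is_im_i\chi(t_i)=\int\chi f_\theta''$. Suppose first that $\chi$ vanishes near the isolated points. By \eqref{eq:U} we have $U\ge c\sqrt z$ on the support of $\chi$. So under $\Pi_U$, dominated convergence gives
\[
\E Y=z'\sum_{s,\eta}\int\frac{s\chi}{U^2}\,dt\longrightarrow\int_I\chi g(\mu_++\mu_-)\,dt=\int\chi f_*''.
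\]
For small $|\tau|$ put $h=\tau\sqrt z\,s\chi$. The exponential formula for Poisson processes gives
\[
\log\E e^{\tau\sqrt z(Y-\E Y)}=z'\sum_{s,\eta}\int\frac{h^2}{U^2(U-h)}\,dt\le C\tau^2\sqrt z.
\]
So a fixed deviation of $Y$ from $\int\chi f_*''$ has $\Pi_U$-probability at most $e^{-c\sqrt z}$. Since $\lambda=O(\sqrt z)$, \eqref{eq:transfer} shows that $Y\to\int\chi f_*''$ in probability conditional on $F$.

The same convergence holds for $\chi=B_j$ with $2\le j\le n-1$, by the definition of $F$. For general $\chi$, the function $\chi-\sum_{x_j\text{ isolated}}\chi(x_j)B_j$ is a uniform limit of functions of the first kind. Since $M\le1$, the convergence holds for all bounded continuous $\chi$.

Finally, fix $x$. The difference between $f(x)$ and the value at $x$ of the line through $(x_1,f(x_1))$ and $(x_n,f(x_n))$ is $\int\chi f''$ for one such $\chi$. So $f_\theta(x)\to f_*(x)$ in probability. The convergence is uniform because every $f_\theta$ is $1$-Lipschitz.
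\end{proof}

\section{Arbitrary data}\label{sec:arbitrary}

Now $F$ is any event of positive probability determined by $f_\theta(x_1),\dots,f_\theta(x_n)$. The $x_j$ cut $(-R,R)$ into $n+1$ open \emph{cells}. Two distinct bent neurons $i,j$ are \emph{alike} if $t_i$ and $t_j$ lie in the same cell, $a_ia_j>0$ and $l_il_j>0$. We then write $h_{ij}$ for the length of that cell. For any two distinct neurons we put
\[
\psi_{ij}=\frac{|a_il_j-a_jl_i|}{\sqrt{l_i^2+l_j^2}}.
\]
Two neurons which are alike can be replaced by one bent neuron and one which is off, without changing $|a|$, $|l|$ or any $f_\theta(x_j)$. Comparing volumes before and after gives the following inequality.

\begin{lemma}\label{lem:merge}
Summing over ordered pairs, we have
\[
\E\Big(\sum_{i,j\text{ alike}}\frac{\psi_{ij}}{h_{ij}}\Bigm|F\Big)\le48w.
\]
\end{lemma}

\begin{proof}
Consider neurons $1$ and $2$, and fix all other parameters. Fix a cell $J$ of length $h$, a common sign for $a_1,a_2$, and a common sign for $l_1,l_2$. With these signs, let $P$ be the region where both neurons are bent in $J$. Let $P'$ be the region where neuron $1$ is bent in $J$ and neuron $2$ is off. On both regions put
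\[
A=a_1^2+a_2^2,\qquad L=l_1^2+l_2^2,\qquad m=\sum m_i,\qquad t=\frac1m\sum m_it_i\in J,
\]
where the sums run over those of the two neurons which are bent. Define $\vartheta\in[0,\pi/2)$ by $m=\sqrt{AL}\cos\vartheta$.

Outside $J$ the two neurons together contribute $\pm m\varphi(\pm(x-t))$, with the signs fixed above. So whether the parameters lie in the two balls and satisfy $F$ is the same function of $(A,L,\vartheta,t)$ on $P$ and on $P'$. The constraint $|b_i|\le1$ is automatic for a bent neuron. We compare the push-forwards of Lebesgue measure to these four coordinates, for $L\le1$. Write
\[
(|a_1|,|a_2|)=\sqrt A(\cos\alpha,\sin\alpha),\qquad(|l_1|,|l_2|)=\sqrt L(\cos\gamma,\sin\gamma)
\]
with $\alpha,\gamma\in(0,\pi/2)$. The measure on the four weights is $\frac14\,dA\,dL\,d\alpha\,d\gamma$.

On $P$ the biases have measure $|l_1l_2|\,dt_1\,dt_2$, and $|l_1l_2|\le L/2$. Given the weights, $t$ is a convex combination of $t_1,t_2\in J$ in which one coefficient is at least $1/2$. So $dt_1\,dt_2$ pushes forward to a density at most $2h$. Also $\vartheta=|\alpha-\gamma|$, so $d\alpha\,d\gamma$ pushes forward to a density at most $\pi$. The density from $P$ is therefore at most $\pi hL/4$.

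On $P'$, integrating out $b_2$ leaves the measure $|l_1|(1-R|l_2|)\,dt$, and $\cos\vartheta=\cos\alpha\cos\gamma$. For fixed $\gamma$, the map $\alpha\mapsto\vartheta$ is a bijection onto $(\gamma,\pi/2)$ with derivative $\sqrt{\cos^2\gamma-\cos^2\vartheta}/\sin\vartheta\le1$. We keep only $\gamma<\vartheta/3$, where $|l_1|\ge\sqrt{3L}/2$ and $|l_2|\le1/2$. The density from $P'$ is therefore at least
\[
\frac14\cdot\frac\vartheta3\cdot\frac{\sqrt{3L}}2\cdot\frac12\ge\frac{\vartheta\sqrt L}{30}.
\]

On $P$ we have $\psi_{12}=\sqrt A\sin\vartheta$, and
\[
\frac{\sqrt A\sin\vartheta}h\cdot\frac{\pi hL}4\le24\sqrt{AL}\cdot\frac{\vartheta\sqrt L}{30}.
\]
Hence $\E(1_{F\cap P}\,\psi_{12}/h)\le12\,\E(1_{F\cap P'}(A+L))$. The regions $P'$ for different cells and signs are disjoint. We sum over them, and then over ordered pairs of neurons, using $\sum_{i\ne j}(a_i^2+a_j^2+l_i^2+l_j^2)\le4w$.
\end{proof}

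We next show that $\psi_{ij}$ is rarely much smaller than $w^{-1/2}$. Given the first layer, let $W\subseteq\R^w$ be the orthogonal complement of the $n$ vectors $(\varphi(b_i+l_ix_j))_i$. Let $a^\perp$ be the projection of $a$ to $W^\perp$, and put $\rho=\sqrt{1-|a^\perp|^2}$. The first layer, $b_0$ and $a^\perp$ determine whether $F$ holds. Given them, $a-a^\perp$ is uniform in the ball of radius $\rho$ in $W$.

A \emph{class} consists of the bent neurons with a given cell and a given sign of $l_i$. We write $k_p$ for the size of the class $p$, and $h_p$ for the length of its cell. There are $2(n+1)$ classes, and $\sum_ph_p=4R$.

\begin{lemma}\label{lem:classes}
We have
\[
\E\Big(\rho\sum_p\frac{(k_p-6)_+^2}{h_p}\Bigm|F\Big)\le6144\,w^{3/2}.
\]
\end{lemma}

\begin{proof}
Condition on the first layer, $b_0$ and $a^\perp$, and take a class with $k_p\ge7$. Let $l^p,b^p$ be the restrictions of $l$ and $(b_1,\dots,b_w)$ to the class; almost surely they are linearly independent. Each of the vectors defining $W$ restricts to $0$ or to $b^p+x_jl^p$. So $W$ contains every vector which is supported on the class and orthogonal to $l^p$ and $b^p$.

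Let $q$ be a unit vector in the span of $l^p,b^p$ which is orthogonal to $l^p$. At most three indices have $q_i^2>1/4$, so we can choose $k=k_p-3$ indices in the class with $q_i^2\le1/4$. For two of them, $\psi_{ij}=|\langle a,v\rangle|$, where $v$ is a unit vector supported on $\{i,j\}$ and orthogonal to $l^p$. The projection of $v$ to $W$ has squared length at least $1-\langle v,q\rangle^2\ge1/2$. By (B1) and (B2), $\langle a,v\rangle$ has density at most $\sqrt w/\rho$. So $\psi_{ij}<\rho/(16\sqrt w)$ with probability at most $1/8$.

Whatever the signs of the $a_i$, at least $k^2/2-k\ge k^2/4$ ordered pairs of the chosen indices are alike. On average, then, at least $k^2/8$ pairs are alike and have $\psi_{ij}\ge\rho/(16\sqrt w)$. The conditional expectation of $\sum\psi_{ij}$ over the alike pairs of the class is thus at least $\rho k^2/(128\sqrt w)$. Now apply Lemma~\ref{lem:merge}.
\end{proof}

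\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $w>12(n+1)$, so that $N=\dim W\ge w/2$. The product of the unit balls of $W$ and $W^\perp$ lies in a ball of radius $\sqrt2$. Since $\rho\ge|a-a^\perp|$, for $r\le1$ the probability that $\rho\le r$, given the first layer, is at most
\[
r^N\Omega_N\Omega_{w-N}/\Omega_w\le(2r)^{w/2}.
\]
Put $\tau_0=2\P(F)^{-2/w}$. It follows that $\P(1/\rho>\tau\mid F)\le(\tau_0/\tau)^{w/2}$ for $\tau\ge\tau_0$, and so $\E(1/\rho\mid F)\le2\tau_0$.

We have $\#D_\theta\le12(n+1)+\sum_p(k_p-6)_+$. By Cauchy--Schwarz, first over the classes and then in the expectation, Lemma~\ref{lem:classes} gives
\[
\E\Big(\sum_p(k_p-6)_+\Bigm|F\Big)\le\big(4R\cdot2\tau_0\cdot6144\,w^{3/2}\big)^{1/2}\le320\sqrt R\;\P(F)^{-1/w}w^{3/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
(1) At some width $w_0$ there is a compact set of fitting parameters which has positive measure and lies in the interior of the parameter space. At width $w$, the first $w_0$ neurons and $b_0$ lie in this set with probability at least $e^{-O(w)}$, by (B1) and (B2). Given this, for large $w$ all other $|l_i|$ are at most $1/2$ with probability at least $1/2$. All other neurons are then off with probability at least $4^{-w}$. So $\P(F)^{-1/w}$ is bounded, and Theorem~\ref{thm:upper} applies.

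(2) The upper bound is Theorem~\ref{thm:upper}. For the term $w^{3/4}$, use four of the $n$ points for the data \eqref{eq:example}, with $\eps=w^{-1/2}$. Then $\P(F)\ge2^{-w}$ by \eqref{eq:evidence}, and Theorem~\ref{thm:convex} applies.

For the term $n$, space the $x_j$ at distance $2/n$, and let $F$ be the event that no $\Delta_j(f_\theta)$ vanishes. On $F$ every interval $(x_{j-1},x_{j+1})$ meets $D_\theta$, so $\#D_\theta\ge(n-2)/2$. The event $F$ holds almost surely if neuron $j$ is bent in $(x_j,x_{j+1})$ for each $j<n$. Since $\E\log|l_j|\ge-\frac12\log w-O(1)$, Jensen's inequality gives
\[
\P(F)\ge\E\prod_{j<n}\frac{|l_j|}n\ge\Big(\frac c{n\sqrt w}\Big)^{n-1}\ge w^{-2n}\ge e^{-2w}.\qedhere
\]
\end{proof}

\end{document}
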